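\documentclass[runningheads]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\begin{document}
\title{Fair Scheduling without Personal Data:\\ The Price of Near-Fairness for Blind Preemptive Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fair Scheduling without Personal Data}
\institute{}
\maketitle

\begin{abstract}
A scheduling mechanism is {\em $\e$-fair} if every job's expected completion time is at most $1+\e$ times its value when jobs are sent to random machines and run in random order. Niu, Totschnig and Vetta used the job sizes, which are personal data, to build $\e$-fair mechanisms whose total completion time is within a factor of about $\frac{1}{4\e}$ of optimal. We ask how much this data is worth. We study {\em blind} mechanisms, which are never told a size but may interrupt jobs. Suppose that interrupted jobs can resume, on any machine, at no cost. Then on $m\ge 2$ identical machines the best possible factor is exactly $\frac{(1+\e)^2}{2\e}$, for every $0<\e\le\frac12$. On a single machine it is $(\frac23+o(1))\frac1\e$ as $\e\to0$. So for small $\e$ the data is worth only a constant factor, and this constant is larger on one machine than on several. In contrast, if interrupted jobs must start afresh, the best factor on a single machine is $e^{(1+o(1))/\e}$. The first two bounds are attained by one family of {\em ticket scheduling mechanisms}. These call the jobs in decreasing order of random tickets, and reserve for the uncalled jobs a share of the capacity proportional to the square of the last ticket called.
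\end{abstract}

\section{Introduction}\label{sec:intro}
The simplest way to keep an algorithm from misusing personal data is to withhold the data. In machine scheduling, the personal data of an agent is the size of its job, and withholding it leads to a lottery in which the jobs run in random order. The lottery is impartial, but it can be very wasteful, as one long job may hold up a crowd of short ones.

Niu, Totschnig and Vetta~\cite{NTV22} proposed a compromise. Their mechanisms read the sizes but are $\e$-{\em fair}: no agent's expected completion time exceeds $1+\e$ times its value under the lottery. In return, the total completion time is within a factor of about $\frac1{4\e}$ of optimal, however many jobs there are. They credit this gain to the careful use of personal data.

But must the data be collected at all? Agents may not know their sizes, or may not wish to disclose them. A scheduler has another tool, which is to interrupt a job and turn to the others. We call a mechanism {\em blind} if it receives no information about the jobs beyond seeing them finish. Interruptions favour short jobs over long ones, so a blind mechanism need not be fair, and $\e$-fairness remains a real constraint.

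We determine what this constraint costs. When interruptions are free, a blind mechanism can match the order of growth $1/\e$. The optimal leading constant then measures the value of the data: it rises from $\frac14$ to $\frac12$ on two or more machines, and to $\frac23$ on one machine. When an interruption destroys the work done so far, the cost on one machine becomes exponential in $1/\e$.

\subsection{Overview and Results}
In Section~\ref{sec:background} we review related work. In Section~\ref{sec:model} we define the model and the quantity $\Phi_m(\e)$, the best {\em efficacy ratio} (worst-case ratio of total completion time to the optimum) of a blind $\e$-fair mechanism on $m$ identical machines with free preemption and migration. A standard time-sharing argument gives $\Phi_1(\e)\le \frac2\e+2$ (see Example~I). This is the best bound that we know how to extract from earlier work.

In Section~\ref{sec:ticket} we introduce ticket scheduling mechanisms and bound their fairness and efficacy on any number of machines. In Section~\ref{sec:single} we prove that on a single machine
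\[
\frac{2}{3\e}\left(1-\frac{5}{\ln(1/\e)}\right)\ \le\ \Phi_1(\e)\ \le\ \frac{2}{3\e}+2
\qquad\text{for } 0<\e<1 .
\]
The lower bound covers every blind randomized mechanism. It hides three giant jobs in a heavy-tailed population. Then in Section~\ref{sec:multiple} we obtain the exact value for multiple machines:
\[
\Phi_m(\e)\ =\ \frac{(1+\e)^2}{2\e}\qquad\text{for } m\ge2 \text{ and } 0<\e\le\tfrac12 .
\]
Finally, in Section~\ref{sec:restart} we require an interrupted job to start again from the beginning. On one machine and for $\e<\frac1{36}$, the best efficacy ratio of a blind $\e$-fair mechanism then lies between $2\e\, e^{1/\e-6/\sqrt\e}$ and $44\,e^{1/\e}$. As is usual in that model, arbitrarily short attempts are allowed.

\section{Background and Related Work}\label{sec:background}
The loss of welfare caused by a fairness requirement is known as the {\em price of fairness}; see Caragiannis et al.~\cite{CKKK12} and Bertsimas et al.~\cite{BFT11}. We take the notion of $\e$-fairness and its benchmark from Niu et al.~\cite{NTV22}. Their Pareto scheduling mechanisms run the smallest jobs first and the rest in random order, and so depend on the sizes throughout.

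Job-by-job comparisons with a reference policy also appear in queueing theory. Wierman and Harchol-Balter~\cite{WH03} classify policies by whether jobs of some size fare worse than under processor sharing. Friedman and Henderson~\cite{FH03} use the sizes to finish every job no later than processor sharing does, and Dell'Amico et al.~\cite{DCM15} extend this to other reference policies.

Blind scheduling is usually called {\em non-clairvoyant} scheduling. Motwani et al.~\cite{MPT94} showed that Round Robin, which shares the capacity equally among the unfinished jobs, has ratio $2$ for total completion time, and that no blind algorithm does better. Our lower bound in Section~\ref{sec:multiple} combines their exponentially distributed jobs with the small-and-large instances of~\cite{NTV22} and with work conservation in the manner of Kleinrock~\cite{Kle65}.

The closest algorithms come from scheduling with predictions. Purohit et al.~\cite{PSK18} split the machine in fixed proportions between Round Robin and a predicted order. The resulting trade-off between {\em consistency} and {\em robustness} was studied by Wei and Zhang~\cite{WZ20} and Li et al.~\cite{LCL26}, and was determined for deterministic algorithms by Benomar and Perchet~\cite{BP26}. Like ours, the algorithm of~\cite{BP26} varies the split between a leading job and Round Robin on the others. The constraint, however, is different. Consistency bounds the {\em sum} of the completion times when the predicted order is optimal, and consistency $1+\e$ is compatible with a ratio of order $\e^{-1/2}$. Near-fairness bounds {\em each} expected completion time on {\em every} instance, and forces a ratio of order $1/\e$.

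Scheduling with restarts was introduced by Shmoys et al.~\cite{SWW95}. For total completion time without a fairness constraint, J\"ager et al.~\cite{JSSW22} obtain a ratio of $3.032$ using geometrically growing attempts with a random offset. We borrow both devices in Section~\ref{sec:restart}. Models in which only part of the work is lost are studied in~\cite{JKSW26}.

\section{The Blind Machine Scheduling Problem}\label{sec:model}
There are $n$ jobs, all present at time zero, and $m$ identical machines. Job $i$ has size $d_i>0$. A {\em preemptive schedule} gives each unfinished job a rate $r_i(t)\in[0,1]$, subject to $\sum_i r_i(t)\le m$. The {\em progress} of job $i$ is the integral of its rate, and its completion time $C_i$ is the time at which its progress reaches $d_i$. For a randomized mechanism $\A$ we write $c_i(\A)=\E[C_i]$. The {\em social cost} is $c(\A)=\sum_i c_i(\A)$. Throughout, let
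\[
D=\sum_i d_i\qquad\text{and}\qquad P=\sum_{i<j}\min(d_i,d_j).
\]

\subsection{The Fair Benchmark and the Optimal Benchmark}
The benchmark $\A^f$ of~\cite{NTV22} sends each job to an independent, uniformly random machine and runs the jobs on each machine in random order. A given job delays another with probability $\frac1{2m}$, so
\begin{equation}\label{eq:fair}
c_i(\A^f)\ =\ d_i+\frac{D-d_i}{2m}.
\end{equation}
A mechanism is {\em $\e$-fair} if $c_i(\A)\le(1+\e)\,c_i(\A^f)$ for every job of every instance. Its {\em efficacy ratio} is the supremum of $c(\A)/c(\A^*)$ over all instances, where $\A^*$ minimizes the social cost with full knowledge of the sizes. By a theorem of McNaughton~\cite{McN59}, preemption does not reduce the optimal total completion time on identical machines, so we may take $\A^*$ to be non-preemptive. We need the following standard estimates, the first of which is due to Eastman et al.~\cite{EEI64}.

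\begin{lemma}\label{lem:opt}
We have $\frac Pm+\frac{m+1}{2m}D\le c(\A^*)\le \frac Pm+D$.
\end{lemma}
\begin{proof}
On each machine it is optimal to run the jobs in increasing order of size~\cite{Smi56}. The cost is then $D$ plus the sum of $\min(d_i,d_j)$ over the pairs that share a machine. A random assignment gives the upper bound.

For the lower bound, let $n_\ell(a)$ count the jobs of size greater than $a$ on machine $\ell$, and let $n(a)=\sum_\ell n_\ell(a)$. The cost is
\[
\frac12\int_0^\infty\sum_\ell \left(n_\ell(a)^2+n_\ell(a)\right)da\ \ge\ \frac12\int_0^\infty\left(\frac{n(a)^2}{m}+n(a)\right)da\ =\ \frac{2P+D}{2m}+\frac D2,
\]
as required. \qed
\end{proof}

\subsection{Blind Mechanisms}
A mechanism is {\em blind} if its decisions depend only on $n$, $m$, its random seed, and the completions that it has seen so far. Our lower bounds use the following consequence. Fix the seed, and take two instances $d$ and $d'$ with the same number of jobs. Then the two schedules agree until some job $j$ with $d_j\ne d'_j$ attains progress $\min(d_j,d'_j)$.

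Let $\Phi_m(\e)$ be the infimum of the efficacy ratios of blind, preemptive, $\e$-fair mechanisms on $m$ machines. Some form of interruption is essential, since without it no blind mechanism has a bounded efficacy ratio on a single machine~\cite[Proposition~2.1]{JSSW22}. With preemption, the time-sharing method of~\cite{PSK18} gives a first bound.

\begin{quote}
{\tt Example I.} On one machine, devote a fraction $\frac1{1+\e}$ of the capacity to a random order and the rest to Round Robin. Under either rule, extra service given to a job delays nobody. So each job finishes within $1+\e$ times its completion time in the random order, and within $\frac{1+\e}{\e}$ times its completion time under Round Robin. Hence $\Phi_1(\e)\le\frac2\e+2$.
\end{quote}

This mechanism pays for Round Robin at the same rate whether many jobs remain or few. We will do better by letting the rate fall as the lottery proceeds.

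\section{Ticket Schedules}\label{sec:ticket}

\subsection{Ticket Scheduling Mechanisms}
Fix $0<\lambda<1$ and put $h(v)=m(1-\lambda v^2)$. In the {\em ticket scheduling mechanism} $\T_\lambda$, each job $i$ draws an independent uniform {\em ticket} $u_i\in(0,1)$. Jobs are {\em called} one at a time. An unfinished job is {\em active} if it has been called, and {\em waiting} otherwise. Let $k$ and $N$ denote the current numbers of active and waiting jobs. The mechanism keeps a {\em pointer} $v$, initially $1$. While more than $m$ jobs are unfinished, it takes whichever of the following steps applies.
\begin{itemize}
\item {\tt Call} (if $k<h(v)$). Call the waiting job with the highest ticket, and lower $v$ to that ticket. This takes no time.
\item {\tt Serve} (if $k\ge h(v)$). Run the most recently called job at rate $h(v)-(k-1)$, every other active job at rate $1$, and every waiting job at rate $m\lambda v^2/N$. Continue until some job finishes.
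\end{itemize}
Once at most $m$ jobs remain, each runs at rate $1$.

On one machine the rule is particularly simple. While two or more jobs remain, the one with the highest ticket $v$ runs at rate $1-\lambda v^2$, and the others share the remaining $\lambda v^2$ equally. The mechanism is clearly blind. Let us check that it is well defined.

\begin{lemma}\label{lem:feasible}
In every service step, the most recently called job is active and $k-1<h(v)\le k\le m$. The rates lie in $[0,1]$ and sum to $m$.
\end{lemma}
\begin{proof}
The value $h(v)$ never decreases. So just before the most recent call there were fewer than $h(v)$ active jobs, where $v$ is the current pointer. There are now $k\ge h(v)$. Hence the job called then is still active, and $k-1<h(v)<m$. It follows that $k\le m$ and $N\ge m+1-k>m-h(v)=m\lambda v^2$. These inequalities give the claims about the rates. \qed
\end{proof}

The only probabilistic fact that we need is a standard property of uniform order statistics.

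\begin{lemma}\label{lem:call}
Condition on the history before a call, with pointer $v$ and $N$ waiting jobs. The called job is uniform among the waiting jobs and independent of the new pointer $V$. For every continuously differentiable $g$ on $[0,1]$,
\begin{equation}\label{eq:call}
\E\left[g(V)+\frac{V g'(V)}{N}\right]\ =\ g(v).
\end{equation}
Moreover, $\E[V^{-2}]=\frac{N}{N-2}\,v^{-2}$ if $N\ge3$.
\end{lemma}
\begin{proof}
The history reveals only that the waiting tickets are below $v$, so they are independent and uniform on $(0,v)$. This gives the first claim and shows that $V$ has density $Nx^{N-1}/v^N$. The left side of (\ref{eq:call}) is therefore $v^{-N}\int_0^v (x^Ng(x))'\,dx=g(v)$. The last claim is a direct integration. \qed
\end{proof}

Both guarantees below are proved with a non-negative potential that does not increase at completions and does not increase in conditional expectation at calls. There are at most $2n$ steps. So the expected total decrease of such a potential during service is at most its initial value.

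\subsection{The Fairness of Ticket Scheduling}
Define
\[
\eta_m(\lambda)\ =\ \int_0^1\left(\frac1{h(v)}-1\right)^{+}dv .
\]

\begin{theorem}\label{thm:fairness}
For every instance and every job $i$,
\[
c_i(\T_\lambda)\ \le\ \bigl(1+\eta_m(\lambda)\bigr)\,d_i+\frac{D-d_i}{m\,(1+\sqrt{1-\lambda})}.
\]
\end{theorem}
\begin{proof}
We bound the {\em delay} $C_i-d_i=\int_0^{C_i}(1-r_i(t))\,dt$, which accrues only during service steps. Put $\sigma(v)=\sqrt{1-\lambda v^2}$, so that $h=m\sigma^2$, and define
\[
\alpha=\frac1{1+\sigma},\qquad \beta=\frac1\sigma,\qquad \gamma=\frac1{\sigma^3}.
\]
Since $v^2\alpha=(1-\sigma)/\lambda$ and $\sigma'=-\lambda v/\sigma$, we have
\begin{equation}\label{eq:ode}
v\alpha'=\beta-2\alpha\qquad\text{and}\qquad v\beta'=\gamma-\beta .
\end{equation}
Let $R_j$ be the remaining size of job $j$. Our potential is $\Psi=\sum_{j\ne i}\psi_jR_j$, where
\[
\psi_j=\begin{cases}
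\alpha(v)&\text{if $i$ and $j$ are both waiting,}\\
\beta(v)&\text{if $i$ is waiting and $j$ is active,}\\
\gamma(v)&\text{if both are active and $j$ was called before $i$,}\\
0&\text{otherwise.}
\end{cases}
\]
Initially $\Psi=\alpha(1)(D-d_i)$, and completions do not increase $\Psi$.

First consider a call. If $i$ and $j$ are both waiting, then by Lemma~\ref{lem:call} and (\ref{eq:ode}) the new value of $\psi_j$ has expectation
\[
\E\left[\frac{N-2}{N}\,\alpha(V)+\frac1N\,\beta(V)\right]=\E\left[\alpha(V)+\frac{V\alpha'(V)}N\right]=\alpha(v).
\]
If $i$ is waiting and $j$ is active, it has expectation
\[
\E\left[\frac{N-1}{N}\,\beta(V)+\frac1N\,\gamma(V)\right]=\E\left[\beta(V)+\frac{V\beta'(V)}N\right]=\beta(v).
\]
In the other cases $\psi_j$ cannot rise, as $\gamma$ is increasing and the pointer falls. So $\Psi$ does not increase in expectation.

Next consider a service step in which $i$ is unfinished. We claim that $\Psi$ decreases at rate at least $m(1-r_i)$, unless $i$ is the only active job. If $i$ is waiting, the active jobs receive total rate $m\sigma^2$ and the other waiting jobs receive $m(1-\sigma^2)-r_i$. So $\Psi$ decreases at rate
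\[
m\sigma^2\beta+\bigl(m(1-\sigma^2)-r_i\bigr)\alpha\ =\ m\sigma+m(1-\sigma)-\alpha r_i\ \ge\ m(1-r_i).
\]
If $i$ is active but is not the most recently called job, then $r_i=1$ and the claim is trivial. If $i$ is the most recently called job and $k\ge2$, then $m\sigma^2=k-1+r_i\le(k-1)(1+r_i)$. Hence
\[
m(1-r_i)\ \le\ \frac{(k-1)(1-r_i^2)}{\sigma^2}\ \le\ (k-1)\,\gamma,
\]
and the right side is the rate at which $\Psi$ decreases. This proves the claim. The expected delay in all these steps is thus at most $\alpha(1)(D-d_i)/m$.

Finally, whenever $i$ is the only active job in a service step, it runs at rate $h(u_i)$ by Lemma~\ref{lem:feasible}. Such steps last at most $d_i/h(u_i)$ in total, so they add at most $d_i(1/h(u_i)-1)^+$ to the delay. This has expectation $\eta_m(\lambda)\,d_i$. \qed
\end{proof}

For $\e\le1$, the inequality $\frac{1}{1+\sqrt{1-\lambda}}\le\frac{1+\e}2$ is equivalent to $\lambda\le\frac{4\e}{(1+\e)^2}$. Comparing Theorem~\ref{thm:fairness} with (\ref{eq:fair}) term by term, we obtain the following test.

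\begin{corollary}\label{cor:fair}
Let $0<\e\le1$. If $\lambda\le\frac{4\e}{(1+\e)^2}$ and $\eta_m(\lambda)\le\e$, then $\T_\lambda$ is $\e$-fair.
\end{corollary}

\subsection{The Efficacy of Ticket Scheduling}
The square in the definition of $\T_\lambda$ is chosen to match a second potential, which counts pairs of waiting jobs.

\begin{theorem}\label{thm:efficacy}
On any number of machines, the efficacy ratio of $\T_\lambda$ is at most $2/\lambda$.
\end{theorem}
\begin{proof}
Let $\Theta=v^{-2}\sum\min(R_i,R_j)$, where the sum is over unordered pairs of waiting jobs. Initially $\Theta=P$. At a call, a given pair remains waiting with probability $\frac{N-2}N$, independently of the new pointer. So by Lemma~\ref{lem:call} the expectation of $\Theta$ is unchanged if $N\ge3$, and $\Theta$ becomes zero otherwise. During service, $\Theta$ decreases at rate
\[
\frac1{v^2}\binom N2\frac{m\lambda v^2}{N}\ =\ \frac{m\lambda}2\,(N-1).
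\]
Integrating over the service steps gives $\E\int(N-1)\,dt\le\frac{2P}{m\lambda}$.

The service steps use the full capacity, so they last at most $D/m$ in total. During them, the total delay of all jobs grows at rate $k+N-m\le N$. Therefore
\[
c(\T_\lambda)\ \le\ D+\frac Dm+\frac{2P}{m\lambda}\ \le\ \frac2\lambda\left(\frac Pm+\frac{m+1}{2m}D\right)\ \le\ \frac2\lambda\,c(\A^*),
\]
by Lemma~\ref{lem:opt}. \qed
\end{proof}

\section{Blind Scheduling on a Single Machine}\label{sec:single}

\subsection{The Efficacy Ratio for a Single Machine}
We now want $\lambda$ to be as large as Corollary~\ref{cor:fair} permits. The first condition allows $\lambda\approx4\e$. On one machine, the second allows only $\lambda\approx3\e$.

\begin{theorem}\label{thm:upper-single}
For $0<\e\le1$ we have $\Phi_1(\e)\le\frac2{3\e}+2$.
\end{theorem}
\begin{proof}
Take $\lambda=\frac{3\e}{1+3\e}$. Then $\lambda\le\frac{4\e}{(1+\e)^2}$, because $3(1+\e)^2\le4(1+3\e)$. Also
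\[
\eta_1(\lambda)\ =\ \int_0^1\frac{\lambda v^2}{1-\lambda v^2}\,dv\ \le\ \frac{\lambda}{3(1-\lambda)}\ =\ \e .
\]
Now apply Corollary~\ref{cor:fair} and Theorem~\ref{thm:efficacy}. \qed
\end{proof}

The term $\eta_1(\lambda)d_i$ in Theorem~\ref{thm:fairness} matters only for a job that makes up a sizeable part of the total load. One might hope that a better mechanism could treat such jobs separately and recover the constant $\frac12$. We show next that none can.

\subsection{Lower Bound for a Single Machine}

\begin{theorem}\label{thm:lower-single}
For $0<\e<1$ we have $\Phi_1(\e)\ge\frac2{3\e}\left(1-\frac5{\ln(1/\e)}\right)$.
\end{theorem}

We may assume that $\e<e^{-5}$, as the bound is otherwise trivial. Fix a blind $\e$-fair mechanism. Randomly permuting the names of the jobs preserves blindness, $\e$-fairness and any bound on the efficacy ratio. So we may assume that the mechanism is {\em symmetric}: permuting the sizes permutes the schedule, in distribution. Since its guarantees hold on every instance, they also hold in expectation over a random instance.

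Put $b=\e^{-2}-1$. An {\em ordinary} job has an independent random size $d$ with
\[
G(y)\ :=\ \PP(d>y)\ =\ (1+y)^{-1/2}\quad\text{for }0\le y<b,\qquad G(y)=0\quad\text{for } y\ge b .
\]
Let $W(y)=\E[\min(d,y)]=\int_0^yG$. Then $W(y)=\mu:=2(1/\e-1)$ for $y\ge b$, and
\begin{equation}\label{eq:GW}
\frac1{G(y)}\ =\ 1+\frac{W(y)}2\ \le\ \frac1\e\qquad\text{for }y<b .
\end{equation}
Fix $n\ge4$ and $s>b$, and put $x=\frac{\e s}{n-2}$. A {\em giant} is a job of size $s$. Write $\PP_k$ and $\E_k$ for the run in which jobs $1,\dots,k$ are giants and the rest are ordinary. Let $y_j$ be the progress of job $j$ at time $C_1$. For an ordinary job $j$, let $\ell_j=1/G(y_j)$ if $j$ is unfinished at time $C_1$, and let $\ell_j=0$ otherwise.

The plan is to apply fairness to the instances with one and two giants, and to deduce that the instance with three giants is scheduled badly. Blindness lets us pass between these instances.

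\begin{lemma}\label{lem:swap}
\begin{enumerate}
\item[(a)] For $1\le k<j$ we have $\E_k[y_j]=\E_{k+1}[W(y_2)]$.
\item[(b)] For $k\ge2$ and any non-negative function $F$ of the run up to time $C_1$,
\[
\E_1[F\,\ell_2\cdots\ell_k]\ =\ \E_k[F;\ y_2,\dots,y_k<b].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Turn a set $J$ of ordinary jobs into giants, keeping the seed and all other sizes. Mark the new run with primes. It is independent of the discarded sizes $d_j$, $j\in J$. The two runs agree until some $j\in J$ attains progress $d_j$. Thus all of $J$ is unfinished at time $C_1$ in the original run if and only if $y'_j<d_j$ for every $j\in J$. In that case the runs agree up to time $C_1$.

For $J=\{j\}$ this gives $y_j=\min(d_j,y'_j)$, and (a) follows by symmetry. For (b), take $J=\{2,\dots,k\}$. Given the new run, the event above has probability $\prod_{j\in J}G(y'_j)$. This cancels $\prod_{j\in J}\ell_j$ if every $y'_j<b$, and is zero otherwise. \qed
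\end{proof}

Fairness now has two consequences. Jobs that finish after a giant receive little service before it does. Moreover, when the first of three giants finishes, the other two are usually still indistinguishable from ordinary jobs, provided that $x$ is small compared with $\mu$.

\begin{lemma}\label{lem:budget}
We have
\[
\E_1[\ell_2^2]\ \le\ 1+\frac x2\qquad\text{and}\qquad \pi\ :=\ \PP_3(y_2,y_3<b)\ \ge\ \frac13\left(1-3\e-\frac{9x}\mu\right).
\]
\end{lemma}
\begin{proof}
Order the giants by completion time, breaking ties at random. By symmetry this order is uniform. If giant $j$ precedes giant $1$, then $y_j=s$. Also $C_1\ge\sum_jy_j$, as there is only one machine.

With one giant, Lemma~\ref{lem:swap}(a) and fairness to job $1$ give
\[
s+(n-1)\,\E_2[W(y_2)]\ \le\ (1+\e)\left(s+(n-1)\frac\mu2\right).
\]
As $\e\mu\le2$, it follows that $\E_2[W(y_2)]\le\frac\mu2+1+x$. But $\PP_2(y_2\ge b)\ge\frac12$, so $\E_2[W(y_2);\,y_2<b]\le1+x$. By Lemma~\ref{lem:swap}(b) and (\ref{eq:GW}),
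\[
\E_1[\ell_2^2]\ =\ \E_2\left[1+\frac{W(y_2)}2;\ y_2<b\right]\ \le\ \frac12+\frac{1+x}2 .
\]

With two giants we have $\E_2[y_2]\ge s/2$, and so
\[
\frac{3s}2+(n-2)\,\E_3[W(y_2)]\ \le\ (1+\e)\left(\frac{3s}2+(n-2)\frac\mu2\right).
\]
Hence $\PP_3(y_2\ge b)\le\E_3[W(y_2)]/\mu\le\frac12+\frac\e2+\frac{3x}{2\mu}$. The event that giant $2$ precedes giant $1$ accounts for $\frac12$ of this. So the probability that giant $1$ precedes giant $2$ and yet $y_2\ge b$ is at most $\frac\e2+\frac{3x}{2\mu}$. The same holds for giant $3$. Since giant $1$ comes first with probability $\frac13$, we get $\pi\ge\frac13-\e-\frac{3x}\mu$. \qed
\end{proof}

Together, these bounds force many ordinary jobs to outlast the first giant. Define
\[
p(s)\ =\ \PP_3\bigl(y_2,y_3<b\text{ and job $4$ is unfinished at time }C_1\bigr).
\]
For the rest of this section, implied constants depend only on $\e$.

\begin{lemma}\label{lem:survive}
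We have $\displaystyle p(s)\ \ge\ \frac29\cdot\frac{1-6\e-18x/\mu}{2+x}-O\!\left(\frac1n\right)$.
\end{lemma}
\begin{proof}
Consider the run with one giant. Let $U$ be the number of jobs unfinished at time $C_1$, and put $Z=\sum_{j\ge2}\ell_j$ and $Q=\sum_{j\ge2}\ell_j^2$. By the Cauchy--Schwarz inequality $Z^2\le UQ$, and so $Z^2\le\sqrt{UZ^2}\sqrt Q$. A second application gives
\begin{equation}\label{eq:cs}
\bigl(\E_1[Z^2]\bigr)^2\ \le\ \E_1[UZ^2]\cdot\E_1[Q].
\end{equation}
By Lemma~\ref{lem:budget}, $\E_1[Q]\le(n-1)(1+x/2)$. By Lemma~\ref{lem:swap}(b), each off-diagonal term of $Z^2$ has expectation $\pi$, so $\E_1[Z^2]\ge(n-1)(n-2)\pi$.

Now expand $UZ^2$ as a sum over triples of ordinary jobs. By Lemma~\ref{lem:swap}(b), each triple of distinct jobs contributes $p(s)$ in expectation. There are at most $3(n-1)^2$ other triples, and each contributes at most $\e^{-2}$ by (\ref{eq:GW}). Substituting into (\ref{eq:cs}), we find
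\[
p(s)\ \ge\ \frac{\pi^2}{1+x/2}-\frac{3(n-1)}{\e^2(n-2)^2}.
\]
Finally, $9\pi^2\ge6\pi-1\ge1-6\e-18x/\mu$ by Lemma~\ref{lem:budget}. \qed
\end{proof}

It remains to add up the contributions of all the scales $s$.

\begin{proof}[of Theorem~\ref{thm:lower-single}]
Let jobs $1,2,3$ have size $S=\frac{(n-2)\mu}{9\e}$, and let the others be ordinary. Take $n$ large enough that $S>b$. The minimum of two ordinary sizes has mean $\int_0^bG^2=2\ln(1/\e)$, and $\E[D]=O(n)$. So by Lemma~\ref{lem:opt} the expected optimal cost is at most $n^2\ln(1/\e)+O(n)$.

Let $Y$ be the progress of job $1$ at time $C_4$. For $b<s\le S$, compare this run with the run in which the three giants have size $s$. On the event defining $p(s)$, the two runs agree until job $1$ attains progress $s$, and job $4$ is then unfinished. Hence $\PP(Y\ge s)\ge p(s)$. By symmetry among the giants,
\[
\E[C_4]\ \ge\ 3\,\E[Y]\ \ge\ 3\int_b^Sp(s)\,ds .
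\]
Apply Lemma~\ref{lem:survive} and substitute $s=(n-2)x/\e$. This yields
\[
\liminf_{n\to\infty}\frac{\E[C_4]}n\ \ge\ \frac2{3\e}\int_0^{\mu/9}\frac{1-6\e-18x/\mu}{2+x}\,dx\ \ge\ \frac2{3\e}\left((1-6\e)\ln\left(1+\frac\mu{18}\right)-2\right).
\]
We have $\frac1{9\e}\le1+\frac\mu{18}\le\frac1\e$, and $\ln9+6\e\ln(1/\e)+2<5$ for $\e<e^{-5}$. So the right side is at least $\frac2{3\e}(\ln(1/\e)-5)$. The expected social cost is at least $(n-3)\,\E[C_4]$. Dividing by the expected optimal cost and letting $n\to\infty$ proves the theorem. \qed
\end{proof}

\section{Blind Scheduling on Multiple Machines}\label{sec:multiple}
In~\cite{NTV22} the guarantees for one machine and for several machines coincide. For blind mechanisms they do not. When $m\ge2$ and $\lambda$ is small, the ticket mechanism slows an active job only while some earlier job is running on another machine. The benchmark (\ref{eq:fair}) makes an allowance for that earlier job's work, although our job is no longer waiting for it. This allowance pays for the slowdown, as the proof of Theorem~\ref{thm:fairness} shows.

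\subsection{The Exact Ratio for Multiple Machines}

\begin{theorem}\label{thm:multi}
For $m\ge2$ and $0<\e\le\frac12$ we have $\Phi_m(\e)=\frac{(1+\e)^2}{2\e}$. This ratio is attained by $\T_\lambda$ with $\lambda=\frac{4\e}{(1+\e)^2}$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower-multi} below. For the upper bound, by Corollary~\ref{cor:fair} and Theorem~\ref{thm:efficacy} it suffices to show that $\eta_m(\lambda)\le\e$. Since $m\ge2$, the integrand of $\eta_m(\lambda)$ is at most
\[
f(v)=\left(\frac1{2(1-\lambda v^2)}-1\right)^+ .
\]
The function $f$ is convex, and it vanishes on $[0,\frac34]$ because $\lambda\le\frac89$. Hence $\eta_m(\lambda)\le f(1)/8$. Now $f(1)=\bigl(\frac12(\frac{1+\e}{1-\e})^2-1\bigr)^+$ is a convex function of $\e$, equal to $0$ at $\e=0$ and to $\frac72$ at $\e=\frac12$. Thus $f(1)\le7\e$ and $\eta_m(\lambda)\le\e$. \qed
\end{proof}

The formula also holds for $\frac12<\e<1$ once $m\ge(\frac{1+\e}{1-\e})^2$, since then $h\ge1$ and $\eta_m(\lambda)=0$.

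\subsection{Lower Bound for Any Number of Machines}

\begin{theorem}\label{thm:lower-multi}
For $m\ge1$ and $0<\e<1$ we have $\Phi_m(\e)\ge\frac{(1+\e)^2}{2\e}$.
\end{theorem}
\begin{proof}
Let $\A$ be blind and $\e$-fair, and put $z=\frac{2\e}{1+\e}$. Take $\nu$ {\em small} jobs with independent exponential sizes of mean $z/\nu$, and $K$ {\em large} jobs of size $(1-z)/K$. Then $\E[D]=1$. Let $R_i(t)$ be the remaining size of job $i$ at time $t$. As $\sum_iR_i(t)\ge D-mt$,
\begin{equation}\label{eq:conserve}
\sum_i\E\int_0^\infty R_i(t)\,dt\ \ge\ \frac{\E[D^2]}{2m}\ \ge\ \frac1{2m}.
\end{equation}
For a large job we use $\int R_i\le d_iC_i$. By fairness, the large jobs contribute at most
\[
(1-z)(1+\e)\left(\frac1{2m}+\frac1K\right)\ =\ (1-\e)\left(\frac1{2m}+\frac1K\right)
\]
to the left side of (\ref{eq:conserve}).

For a small job $i$, fix a time $t$, the seed and the other sizes. By blindness, its progress at time $t$ is $\min(d_i,y)$ for some $y$ that does not depend on $d_i$. The exponential distribution is memoryless, so $\E[R_i(t)]=\frac z\nu\,\PP(C_i>t)$. Thus job $i$ contributes exactly $\frac z\nu\,\E[C_i]$. It follows that
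\[
\E[c(\A)]\ \ge\ \frac\nu z\left(\frac\e{2m}-\frac1K\right).
\]
The minimum of two small sizes has mean $\frac z{2\nu}$, and pairs containing a large job contribute at most $KD$ to $P$. So Lemma~\ref{lem:opt} gives $\E[c(\A^*)]\le\frac{\nu z}{4m}+K+1$. Letting $\nu\to\infty$ and then $K\to\infty$, the efficacy ratio is at least $2\e/z^2=\frac{(1+\e)^2}{2\e}$. \qed
\end{proof}

We remark that preemption does not improve the dominant term $\frac1{4\e}$ of~\cite{NTV22} for mechanisms that see the sizes. To check this, give each small job size exactly $z/\nu$ and use $\int R_i\le d_iC_i$ for every job. Blindness is then not needed, and the leading term of the optimal cost merely doubles. So the factors $2$ and $\frac83$ between our dominant terms and theirs are due to the missing data alone.

\section{Blind Scheduling with Restarts}\label{sec:restart}
Ticket schedules rely on the ability to resume a job. Suppose instead that a single machine runs one {\em attempt} at a time, and that an aborted attempt loses all its progress. Each job must then be processed in one piece, as in~\cite{NTV22}. Following~\cite{JSSW22}, we allow infinitely many attempts in a bounded interval; the very short ones can be omitted if a lower bound on the sizes is known. Let $\Phi^{\rm res}(\e)$ be the infimum of the efficacy ratios of blind $\e$-fair mechanisms in this model. It is still finite, but it is far larger than $\Phi_1(\e)$ for small $\e$.

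\subsection{The Efficacy Ratio with Restarts}

\begin{theorem}\label{thm:upper-restart}
For every $\e>0$ we have $\Phi^{\rm res}(\e)\le44\,e^{1/\e}$.
\end{theorem}
\begin{proof}
The {\em doubling rule} proceeds in rounds $q\in\mathbb Z$, and in round $q$ it attempts each unfinished job for time at most $2^q$. Until job $i$ finishes, this rule spends at most $4\min(d_i,d_j)$ on job $j$. So it finishes job $i$ within time $4w_i$, where $w_i=\sum_j\min(d_i,d_j)$. Note that $\sum_iw_i=2P+D\le2c(\A^*)$.

Our mechanism has a {\em main process}, which runs the jobs in random order and skips those already finished. Its {\em clock} counts the time spent in the main process, excluding time spent redoing work lost from that process. Put $B=e^{1+1/\e}$, draw $\xi$ uniformly from $[0,1)$, and define thresholds $t_k=B^{k+\xi}$ for $k\in\mathbb Z$. When the clock reaches $t_k$, abort the current attempt, run the doubling rule afresh for time $\e t_k$, and then return to the main process.

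This interruption loses at most $t_k$ units of work from the main process. So while the clock reads at most $t$, the real time is at most
\[
\rho(t)\ =\ t+(1+\e)\sum_{t_k\le t}t_k .
\]
For fixed $t$ we have $\E\sum_{t_k\le t}t_k=\int_{-\infty}^{\log_Bt}B^a\,da=\frac{\e t}{1+\e}$, and so $\E[\rho(t)]=(1+\e)t$. When job $i$ finishes, the clock reads at most its completion time in the uninterrupted random order, which is independent of $\xi$. Hence the mechanism is $\e$-fair.

For efficacy, let $t^*$ be the threshold in $[4w_i/\e,\,4Bw_i/\e)$. Job $i$ cannot outlast the interruption at $t^*$, so
\[
C_i\ \le\ \rho(t^*)\ \le\ (2+\e)\sum_{t_k\le4Bw_i/\e}t_k .
\]
Thus $\E[C_i]\le8Bw_i$, and the efficacy ratio is at most $16B<44\,e^{1/\e}$. \qed
\end{proof}

\subsection{Lower Bound with Restarts}
The exponential is unavoidable. Roughly speaking, fairness allows a long attempt to be aborted with probability only $\e$ each time its length grows by a factor $e$.

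\begin{theorem}\label{thm:lower-restart}
For $0<\e<\frac1{36}$ we have $\Phi^{\rm res}(\e)\ge2\e\,e^{1/\e-6/\sqrt\e}$.
\end{theorem}
\begin{proof}
As before, we may take the mechanism to be symmetric. Put $\theta=\sqrt\e$. Take $\nu$ unit jobs, together with a job $1$ of size $S=\nu\,e^{(1-6\theta)/\e}$, and let $q=\lfloor(1-\theta)\nu\rfloor$. Let $M$ be the length of the longest attempt on job $1$ before the $q$th unit job finishes, with $M=0$ if there is none. Let $K$ be the number of unit jobs that finish before job $1$ first attains progress $1$. Up to that moment, the run agrees with the run in which all sizes are $1$. So $K$ is uniform on $\{0,\dots,\nu\}$.

Now reduce the size of job $1$ to $s\in[\nu,S]$, keeping the seed. At least $K$ unit jobs finish before job $1$. If $M<s$, then at least $q$ do, and an attempt of length $M$ is wasted. The expected completion time of job $1$ is at most $(1+\e)(s+\frac\nu2)$, and $\E[K]=\frac\nu2$. Therefore
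\begin{equation}\label{eq:waste}
\E\bigl[M+(q-K)^+;\ M<s\bigr]\ \le\ \e\left(s+\frac\nu2\right).
\end{equation}
Taking $s=\nu$ gives $\PP(M<\nu,\ q-K\ge\theta\nu)\le\frac32\theta$. Also $\PP(q-K<\theta\nu)\le2\theta+O(1/\nu)$. Hence $\PP(M<\nu)\le4\theta$ for large $\nu$.

Next let $H(s)=\E[M;\ \nu\le M<s]$. By the identity $1=\frac MS+M\int_M^Ss^{-2}\,ds$ and (\ref{eq:waste}),
\[
\PP(\nu\le M<S)\ =\ \frac{H(S)}S+\int_\nu^S\frac{H(s)}{s^2}\,ds\ \le\ \frac{3\e}2+\e\ln\frac S\nu\ \le\ 1-5\theta .
\]
So $M=S$ with probability at least $\theta$. In that case at least $\theta\nu$ unit jobs finish after time $S$. The social cost is therefore at least $\e\nu S=\e\nu^2e^{1/\e-6/\sqrt\e}$. For fixed $\e$ the optimal cost is $\frac12\nu^2+O(\nu)$, and letting $\nu\to\infty$ completes the proof. \qed
\end{proof}

\section{Conclusion}
For near-fair scheduling, the value of personal data depends on how jobs can be interrupted. With free preemption and $\e\to0$, knowing the sizes improves the efficacy ratio by a factor $2$ on multiple machines and $\frac83$ on one. With restarts only, the improvement on one machine is exponential in $1/\e$.

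Three questions remain. We have found the dominant term of $\Phi_1(\e)$ but not its exact value. Our result for multiple machines uses migration and the random-assignment benchmark of~\cite{NTV22}, and we do not know the answer without migration or when the benchmark is a common queue in random order. Finally, the lossy preemption model of~\cite{JKSW26} interpolates between resuming and restarting, and it would be interesting to trace the passage from linear to exponential growth within it.

\end{document}
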